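# Overcoming the frequency bias: trained Fourier features learn connected spectra in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Neural Tangent Kernel (NTK) regime, a Fourier Features network learns each frequency at a rate set by the density from which its frequencies were drawn. Frequencies outside the initial band are practically never learned. We prove that nonlinear training overcomes this barrier in polynomial time. We consider a 2-layer network of finite width, with all parameters trained by gradient flow, without noise or regularization, and with inputs drawn from a wide window. The network learns a whole connected component of the set where the Fourier transform of the target exceeds $\tau$, however far it extends, once that component and its mirror image carry half of the initial density. The required width, window and time are polynomial in $1/\tau$. Consequently, almost every localized target of positive Sobolev regularity is learned to accuracy $\varepsilon$ in time $\varepsilon^{-O(1)}$, from a Gaussian or even a band-limited initialization. For a target with a jump, the linearization of the same network needs exponential time. We also prove global convergence in the mean-field scaling, without assuming that the flow has a limit. The main tool is Liouville's formula in parameter space, which turns the randomness of the initialization into regularity of the error in frequency.

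## 1 Introduction

Which frequencies of a signal can a neural network learn in a reasonable time? The available quantitative answers mostly concern the linearization of the network at initialization. They attribute the difficulty of high frequencies to the initial distribution of the weights. However, they predict very long learning times, and over long times the linearization need not be valid. We study the original dynamics over those times.

**Spectral Bias / Frequency Principle.** Networks trained by gradient methods tend to fit low frequencies first [1, 2]. In kernel regimes, this is explained by the decay of the kernel's eigenvalues [3, 4]. For nonlinear training, [5, 6] give bounds expressing the slowness of high frequencies, under hypotheses on the training trajectory. Such bounds do not say when those frequencies are learned.

**Fourier Features.** A Fourier Features (FF) layer applies sines and cosines with random frequencies to the input [7, 8]. The frequency density $\rho$ has to be tuned to the target. One can also train the frequencies, but in the experiments of [8] they barely moved and training them brought no gain.

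**Neural Tangent Kernel regime.** Molina, Petrache, Sahli Costabal and Courdurier [9] studied the 2-layer FF model in the NTK limit [10]. For a target in $L^2(\mathbb R^d)$, after replacing the data density by a constant, they obtained the following equation for the error $u$:

$$\partial_t\hat u=\sigma^2\operatorname{div}(\rho\nabla\hat u)-\rho\,\hat u. \tag{1}$$

Here $\sigma^2$ is the variance of the output weights. The right side vanishes outside the support of $\rho$. The later extensions [11, 12] also work in the NTK regime. For a network with output scale $\alpha$ [13], general comparison results justify this regime up to times of order $\alpha$ [14].

**Related Work.** In the mean-field scaling, the global optimality theorems of [15, 16] assume that the flow converges, and [17] obtains convergence by adding noise. The recent rates of [18] are global for the Coulomb kernel, but local for smoother kernels and ReLU networks. Polynomial-width guarantees under local convexity assumptions, covering certain single-index targets, are given in [19].

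Closest in technique are [20, 21]. They treat networks of narrow bumps with fixed positive output weights through a porous medium limit, and use concavity assumptions and displacement convexity. The idea that entropy controls the $H^1$ norm of a mollified density goes back to Lions and Mas-Gallic [22] and is central in [21]. Our Lemma A.1 is a finite-width counterpart of that estimate. In frequency space an FF network is also a sum of bumps, but its weights are complex and trained. We use no convexity and no comparison with an infinite-width flow.

### Main contributions

- We prove that a fully trained FF network of polynomial width learns, in polynomial time, the frequencies connected to the bulk of its initial band through the spectrum of the target (Theorem 3.1).
- We deduce polynomial learning times for almost every localized Sobolev target, and an exponential separation from the NTK dynamics and from frozen frequencies (Corollary 3.2 and Proposition 3.3).
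- We prove global convergence for connected spectra in the mean-field scaling, again at a width polynomial in the window (Theorem 4.1).

## 2 Problem setup

We use the FF architecture of [9] with the usual bias in the first layer:

$$f(x,\Theta)=\frac{\alpha}{m}\sum_{j=1}^m\Big[a_j\cos(2\pi w_j\cdot x+\beta_j)+b_j\sin(2\pi w_j\cdot x+\beta_j)\Big],\qquad x\in\mathbb R^d. \tag{2}$$

Here $\Theta=(a_j,b_j,\beta_j,w_j)_{j\le m}$. The mean-field scaling is $\alpha=1$, and the NTK scaling is $\alpha\propto\sqrt m$.

The inputs follow a logistic distribution of width $\Lambda\ge1$. Its density is proportional to $\psi^2$, where $\psi(x)=\prod_{l=1}^d\operatorname{sech}(x_l/\Lambda)$. For a target $\tilde f$, the risk and the dynamics are

$$\mathcal R(\Theta)=\frac12\int_{\mathbb R^d}\big(f(x,\Theta)-\tilde f(x)\big)^2\psi(x)^2\,dx,\qquad \frac{d\Theta}{dt}=-\frac{m}{\alpha^2}\nabla\mathcal R(\Theta). \tag{3}$$

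The time unit is that of (1), and the constant data density used there corresponds to $\Lambda=\infty$. The risk of the zero network tends to $\frac12\|\tilde f\|_{L^2}^2$ as $\Lambda\to\infty$, so widening the window does not by itself make the risk small.

### 2.1 Assumptions

**(i)** The target is real, and $(1+|x|)\tilde f\in L^1\cap L^2$.

**(ii)** The initial parameters are independent, with $a_j,b_j\sim\mathcal N(0,\sigma^2)$, $\beta_j$ uniform on $[0,2\pi]$, and $w_j\sim\rho$. The density $\rho$ is bounded and has a finite second moment.

Let $B\ge1$ bound the two norms in (i), the supremum of $\rho$ and its second moment. Unless stated otherwise, constants $C$ depend only on $d$ and $B$. We write $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm, $\hat h(\xi)=\int h(x)e^{-2\pi ix\cdot\xi}dx$, and $S^\pm=S\cup(-S)$.

The Fourier transform of the target is denoted by $g$. It is bounded, $2\pi B$-Lipschitz, and belongs to $H^1$.

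### 2.2 Dynamics of the error

Put $k=\hat\psi$, so that $k(\xi)=\prod_l\pi\Lambda\operatorname{sech}(\pi^2\Lambda\xi_l)$ and $\int k=1$. Define the smooth functions

$$U=\widehat{\psi f},\qquad G=\widehat{\psi\tilde f},\qquad E=G-U,\qquad F=k*E.$$

Each is conjugated by the reflection $\xi\mapsto-\xi$. The function $E$ is the error in frequency space, and $\mathcal R=\frac12\|E\|^2$. Since $0\le1-\psi\le\min(1,C|x|/\Lambda)$,

$$\|G\|_{H^1}\le C,\qquad \|G-g\|+\|G-g\|_\infty\le C/\Lambda. \tag{4}$$

Let $c_j=a_j-ib_j$ and $z_j=\alpha c_je^{i\beta_j}$. Write $\langle\cdot\rangle$ for the average over the $2m$ pairs $(z,w)$ given by $(z_j,w_j)$ and $(\bar z_j,-w_j)$. Then $f(x)=\langle ze^{2\pi iw\cdot x}\rangle$.

A dot denotes differentiation in the slow time $s=t/\alpha^2$. The flow (3) is exactly

$$\dot c_j=\alpha e^{-i\beta_j}F(w_j),\qquad \dot\beta_j=\operatorname{Im}\big(\bar z_jF(w_j)\big),\qquad \dot w_j=\operatorname{Re}\big(\bar z_j\nabla F(w_j)\big).$$

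Its dissipation $D=-\dot{\mathcal R}=|\dot\Theta|^2/m$ is therefore

$$D=\Big\langle\alpha^2|F(w)|^2+\big(\operatorname{Im}\bar zF(w)\big)^2+\big|\operatorname{Re}\bar z\nabla F(w)\big|^2\Big\rangle. \tag{5}$$

With $M=\frac1m\sum_j|c_j|^2$, Cauchy–Schwarz and Plancherel give

$$\frac1m|\Theta(s)-\Theta(0)|^2\le s\big(\mathcal R(0)-\mathcal R(s)\big),\qquad \frac12\dot M=\langle\bar zF(w)\rangle=\int\bar UE. \tag{6}$$

In particular, the flow exists for all positive times.

## 3 Frequency bias beyond the NTK regime

**Theorem 3.1** (proved in Appendix B). *There are $K$, depending only on $d$, and $\tau_0,C>0$, depending only on $d$ and $B$, with the following property. Let $0<\tau\le\tau_0$, and let $S$ be a connected component of $\{|g|>\tau\}$ with $\int_{S^\pm}\rho\ge\frac12$. Suppose that*

$$\sigma=\tau^2,\qquad \alpha\ge\tau^{-K},\qquad \Lambda\ge\tau^{-K},\qquad m\ge\alpha^2\Lambda^{d+3}.$$

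*Then, with probability at least $1-C\tau$,*

$$\mathcal R(\Theta(t))\le\frac12\int_{\mathbb R^d\setminus S^\pm}|g(\xi)|^2\,d\xi+C\tau\qquad\text{for all } t\ge\tau^3\alpha^2.$$

The phase of $g$ is arbitrary, and $S$ can have any shape. The density $\rho$ may vanish on nearly all of $S$. The next result shows that the integral on the right is typically a power of $\tau$.

**Corollary 3.2** (proved in Appendix C). *Let $\rho$ satisfy (ii). Let $f_0$ satisfy (i) and belong to $H^\nu(\mathbb R^d)$ for some $\nu>0$. Consider either of the following targets:*

*(a) $\tilde f=f_0$, provided that $|\hat f_0(\xi)|\ge c(1+|\xi|)^{-N}$ for some $c,N>0$;*

*(b) $\tilde f=f_0+y_1h+y_2\partial_1h$, where $h(x)=e^{-|x|}$ and $(y_1,y_2)\in\mathbb R^2$ lies outside a Lebesgue-null set.*

*Then there is $p<\infty$ such that, for every small $\varepsilon$, one can choose $\sigma^{-1},\alpha,\Lambda,m,t\le\varepsilon^{-p}$ for which $\mathcal R(\Theta(t))\le\varepsilon$ with probability at least $1-\varepsilon$.*

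Part (b) is what we mean by "almost every target". It places no condition on the spectrum of $f_0$, and the perturbation can be arbitrarily small.

For comparison, consider two other models trained by (3) from the same initialization. One is the network with frozen frequencies. The other is the linearized network $f(x,\Theta(0))+\nabla_\Theta f(x,\Theta(0))\cdot(\Theta-\Theta(0))$.

**Proposition 3.3** (proved in Appendix C). *Suppose that $M(0)\le1$, $\|U(0)\|\le1$, and $|w_j(0)|\le W$ for all $j$, where $W\ge1$. In both models,*

$$\sqrt{2\mathcal R(t)}\ \ge\ \Big(\int_{|\xi|>2W}|g|^2\Big)^{1/2}-\frac C\Lambda-C(\alpha+\sqrt t)\,e^{-\Lambda W}.$$

**Remark 3.4** (Exponential separation). Take $d=1$ and $\tilde f(x)=e^{-x}1_{x>0}$, so that $|g|^2=(1+4\pi^2\xi^2)^{-1}$. Let $\sigma=\tau^2$, $\alpha=\Lambda=\tau^{-K}$ and $m=\lceil\tau^{-6K}\rceil$. With probability tending to one, $W$ is bounded for uniform $\rho$ and is $O(\sqrt{\log m})$ for Gaussian $\rho$. The two results then give the following risks.

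| Density $\rho$ | Network (2), at $t=\tau^{-2K}$ | Linearized or frozen, for all $t\le\exp(\tau^{-K})$ |
|---|---|---|
| Uniform on an interval | $\le C\tau$ | $\ge c$ |
| Gaussian | $\le C\tau$ | $\ge c/\sqrt{\log(1/\tau)}$ |

### 3.1 Qualitative analysis of the frequency dynamics

#### 3.1.1 The role of the random initialization

Equation (1) predicts an error that vanishes inside the initial band and equals $g$ outside it. Such a sharp edge is unstable. Indeed, the Laplacian of the risk in parameter space satisfies

$$\Delta_\Theta\mathcal R\le C-\tfrac12\|\nabla E\|^2.$$

An edge therefore makes the flow expand volume rapidly. By (6), there is little room in which to expand. Hence, for all but exponentially few initializations, $E$ is controlled in $H^1$ at most times.

#### 3.1.2 The role of connectivity

At most times the dissipation is also controlled. We show that, where $E\neq0$, the equations for $\beta_j$ and $w_j$ then force approximate versions of

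$$\operatorname{Im}(\bar UE)=0,\qquad \operatorname{Re}(\bar U\nabla E)=0.$$

Together these say that $|U|\,\nabla|E|=0$. If $|g|>\tau$ and $|E|$ is small, then $U\ne0$, so $|E|$ cannot increase gradually. The $H^1$ bound says that it cannot jump. Thus a small error on part of the initial band propagates through all of $S$.

#### 3.1.3 The role of the scale $\alpha$

Theorem 3.1 allows $\alpha=\Lambda^{-(d+3)/2}\sqrt m$ for all large $m$. This is the NTK scaling, up to a factor independent of the width. The theorem then applies at times of order $m$, which the limit $m\to\infty$ at fixed $t$ does not see.

At the time $t=\tau^3\alpha^2$, the mean square displacement of the frequencies is at most $C\tau^3$, by (6). Almost all frequencies have stayed in place, and the new part of the spectrum is carried by a small minority. Small average movement therefore does not imply kernel behavior.

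## 4 Global convergence in the mean-field scaling

If no rate is required, the large output scale, the small variance and the biases can all be dropped. Without biases, meaning $\beta_j\equiv0$, the architecture is exactly that of [9].

**Theorem 4.1** (proved in Appendix D). *Let $\alpha=1$, fix any $\sigma>0$, and consider (2) with or without biases. Suppose that $\{g\ne0\}=S^\pm$ for a connected open set $S$, and that $\int_{S^\pm}\rho>0$. For every $\varepsilon>0$ there are $T$ and $\Lambda_0$ such that, whenever $\Lambda\ge\Lambda_0$ and $m\ge\Lambda^{d+3}$,*

$$\mathbb P\big(\mathcal R(\Theta(t))\le\varepsilon\ \text{ for all }t\ge T\big)\ge1-\varepsilon.$$

The time $T$ is independent of the width and of the window. Any overlap between $\rho$ and the spectrum suffices.

## 5 Conclusions and future work

The NTK analysis requires the initial frequencies to cover the spectrum of the target. We have shown that nonlinear training needs much less: it is enough that the spectrum be connected to them. The cost is polynomial in the inverse amplitude of the weakest link, and no lower bound on $\rho$ at high frequencies is needed.

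Our results concern gradient flow on the population risk. They require a window much wider than the target, as in the idealization behind (1). The exponent $K$ depends on the dimension and has not been optimized. We do not prove the converse statement that a gap in the spectrum stops learning. That question, fixed windows, finite samples and deeper networks are natural next steps.

## Appendix A. Estimates for the nonlinear dynamics

Appendices A, B and D use the slow time $s$ and assume $m\ge\alpha^2\Lambda^{d+3}$. Let $n\in\{d+2,d+3\}$ be the number of parameters per neuron.

### A.1 Volume in parameter space

**Lemma A.1.** *There is $C_0=C_0(d,B)$ with the following property. Let $T>0$, $P\ge1$ and $\Lambda\ge C_0P$. Suppose that the initial density of one neuron is at most $P$. Let $\mathcal G$ be an event on which $|\Theta(s)|^2\le Pm$ for all $s\le T$. Put $Q=e^{C_0(1+T)}P^{1+n/2}$.*

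*(i) The probability that $\mathcal G$ holds and $\int_0^T\|\nabla E\|^2ds>2\log Q$ is at most $e^{-m}$.*

*(ii) Fix $q\in(0,1)$ and a family of at most $m$ cubes in $\mathbb R^d$. Call a time $s$ concentrated if some union of these cubes, of volume at most $Q^{-1/q}$, contains at least $qm$ of the frequencies $w_j(s)$. For each $s\le T$, the probability that $\mathcal G$ holds and $s$ is concentrated is at most $e^{-m}$.*

*Proof.* We have $\Delta_\Theta f=-(\iota+4\pi^2|x|^2)f$, where $\iota=1$ with biases and $\iota=0$ without. By Plancherel,

$$\Delta_\Theta\mathcal R=\int|\nabla_\Theta f|^2\psi^2+\operatorname{Re}\int\overline{\nabla U}\cdot\nabla E+\iota\operatorname{Re}\int\bar UE.$$

On $\mathcal G$, for $C_0$ large, the first term is at most

$$\frac{\alpha^2}{m}\int\big(1+M(1+4\pi^2|x|^2)\big)\psi^2\le\frac{C\alpha^2\Lambda^{d+2}(1+P)}m\le1.$$

Substituting $U=G-E$ in the other two terms and using (4) gives $\Delta_\Theta\mathcal R\le C_1-\frac12\|\nabla E\|^2$, with $C_1=C_1(d,B)$.

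The flow map $\Phi_s$ is a diffeomorphism onto its image, and its vector field has divergence $-m\Delta_\Theta\mathcal R$. By Liouville's formula, its Jacobian satisfies

$$\frac1m\log J_s\ge\frac12\int_0^s\|\nabla E\|^2-C_1s\qquad\text{on }\mathcal G. \tag{7}$$

For any measurable set $\mathcal A\subset\mathcal G$ of initial conditions, a change of variables gives

$$\mathbb P(\mathcal A)\le P^m\,|\Phi_s(\mathcal A)|\,\big/\inf_{\mathcal A}J_s. \tag{8}$$

Finally, let $A\subset\mathbb R^d$ and $\mathcal I\subset\{1,\dots,m\}$. Bounding the indicator of the ball by $e^{m-|\Theta|^2/P}$, we get

$$\big|\{|\Theta|^2\le Pm,\ w_j\in A\text{ for }j\in\mathcal I\}\big|\le e^m(\pi P)^{nm/2}|A|^{|\mathcal I|}. \tag{9}$$

Use (7)–(9) with $\mathcal I=\emptyset$. The probability in (i) is at most $(e\pi^{n/2}P^{1+n/2}e^{C_1T}/Q)^m$.

In (ii), the same bound holds for each fixed union $A$ and each fixed $\mathcal I$ with $|\mathcal I|\ge qm$, because $|A|^{|\mathcal I|}\le Q^{-m}$ and $J_s\ge e^{-C_1Tm}$. There are at most $4^m$ such pairs. Both claims follow when $C_0\ge C_1$ and $e^{C_0}\ge4e^2\pi^{n/2}$. ∎

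### A.2 From neurons to functions of the frequency

The dissipation sees the error only at the points $w_j$. The next two lemmas convert this into information about $U$ and $E$. The first one allows arbitrary cancellation between neurons.

**Lemma A.2.** *Let $\chi\in L^2$ be real and continuous, with inverse Fourier transform $\check\chi$ supported in $\{|x|\le Y\}$, where $Y\le\Lambda$. For every $H\in L^2$,*

$$\Big|\int\chi\bar UH-\big\langle\chi(w)\,\bar z\,(k*H)(w)\big\rangle\Big|\le C\frac Y\Lambda\|\chi\|_\infty\|U\|\,\|H\|.$$

*Proof.* Let $\Pi$ be convolution with $\check\chi\in L^1$. Its norm on $L^2$ is $\|\chi\|_\infty$. The Fourier transform of $\Pi(\psi f)$ is $\chi U$, and that of $\psi\,\Pi f$ is $\langle\chi(w)z\,k(\cdot-w)\rangle$. Since $k$ is real and even, the left side is at most $\|\Pi(\psi f)-\psi\Pi f\|\,\|H\|$.

Partition $\mathbb R^d$ into cubes $I$ of side $Y$. Let $I^*$ be the concentric cube of side $3Y$, and let $\psi_I$ be the value of $\psi$ at the center. By the support condition, on $I$ we have

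$$\Pi(\psi f)-\psi\Pi f=\Pi\big((\psi-\psi_I)1_{I^*}f\big)-(\psi-\psi_I)\,\Pi(1_{I^*}f).$$

Since $|\nabla\log\psi|\le\sqrt d/\Lambda$, we have $|\psi-\psi_I|\le C(Y/\Lambda)\inf_{I^*}\psi$ on $I^*$. Both terms therefore have $L^2(I)$ norm at most $C(Y/\Lambda)\|\chi\|_\infty\|\psi f\|_{L^2(I^*)}$. Square and sum over $I$, using the bounded overlap of the cubes $I^*$. ∎

From now on, set

$$\kappa=\frac1{4d+4},\qquad \ell=\Lambda^{2\kappa-1},\qquad \omega(\xi)=\sup_{|\zeta-\xi|\le\ell}|F(\zeta)-E(\xi)|.$$

Fix a partition of frequency space into cubes of diameter $\ell$, which we call *cells*.

**Lemma A.3.** $\|\omega\|\le C\Lambda^{-1/2}\|\nabla E\|$.

*Proof.* Since $\int k=1$,

$$F(\zeta)-E(\xi)=\int k(\zeta-\xi+y)\big(E(\xi-y)-E(\xi)\big)\,dy.$$

For $|\zeta-\xi|\le\ell$, the kernel is at most $k^*(y)=C\Lambda^de^{-\Lambda(|y|-\ell)_+}$. Minkowski's inequality and $\ell\ge1/\Lambda$ give

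$$\|\omega\|\le\|\nabla E\|\int k^*(y)|y|\,dy\le C\Lambda^d\ell^{d+1}\|\nabla E\|=C\Lambda^{-1/2}\|\nabla E\|.\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Put $T=\tau^3$, $\delta=\tau^2$, $\varrho=\tau/(16\pi B)$ and $\Omega=\{|g|>\tau/2\}$. The set $\Omega$ is symmetric, and $|\Omega|\le C\tau^{-2}$. Let $S_i$ be the open $i\varrho$-neighborhood of $S$. The Lipschitz bound on $g$ gives $S_4\subset\Omega$.

We take $K$ large and $\tau_0$ small as the proof requires. In particular, $\ell\le\varrho$.

### B.1 Good times

Let $\mathcal G$ be the event that

$$\|U(0)\|\le1,\qquad M(0)\le3\tau^4,\qquad |\Theta(0)|^2\le m/\tau,\qquad \#\{j:w_j(0)\in S^\pm\}\ge2m/5.$$

We have $\mathbb E\|U(0)\|^2=\alpha^2\sigma^2(2\Lambda)^d/m\le C\sigma^2\Lambda^{-3}$. Markov's inequality for the first and third conditions, and Chebyshev's for the others, give $\mathbb P(\mathcal G)\ge1-C\tau$.

On $\mathcal G$, monotonicity of the risk and (6) give, for $s\le T$,

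$$\|U\|+\|E\|\le C,\qquad \int_0^TD\le C,\qquad |\Theta(s)-\Theta(0)|^2\le C\tau^3m. \tag{10}$$

Apply Lemma A.1 with $P=\tau^{-5}$, $q=1/4$, and the cells that meet $\Omega$. These cells lie in $\{|g|>\tau/4\}$, so there are at most $C\tau^{-2}\Lambda^d\le m$ of them. Also, $Q^{-4}\ge\tau^{K_0}$ for $K_0=10n+21$.

Call $s\in[0,T]$ *good* if it is not concentrated and

$$D\le\tau^{-5},\qquad \|\nabla E\|^2\le\tau^{-5}.$$

By (10) and Lemma A.1(i), these two inequalities fail on a set of times of measure at most $C\tau^5\log(1/\tau)$, outside an event of probability $e^{-m}$. By Lemma A.1(ii), Fubini and Markov, the concentrated times have measure at most $\tau T$, outside an event of probability $e^{-m}/\tau$.

Thus, with probability at least $1-C\tau$, the event $\mathcal G$ holds and the times that are not good have measure at most $2\tau T$. The rest of the proof is deterministic.

### B.2 Propagation of a small error

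**Proposition B.1.** *At every good time, $|\{\xi\in S:|E(\xi)|\ge\delta\}|\le\tau^2$.*

*Proof.* Call a quantity *moderate* if its absolute value is at most $\tau^{-p}$. Call it *negligible* if its absolute value is at most $\tau^{-p}\min(\alpha,\Lambda)^{-1/p}$. In both cases $p$ depends only on $d$, and not on $K$.

A negligible quantity stays negligible when multiplied by a moderate one or raised to a fixed positive power. Only finitely many such estimates are used. Choosing $K$ at the end makes each of them smaller than any prescribed power of $\tau$.

At a good time, $D$, $\|E\|_{H^1}$ and $\|U\|_{H^1}$ are moderate. By Lemma A.3, the set $X=\{\omega>\delta/4\}$ has negligible volume.

**Step 1: approximate stationarity.** Call a real $C^1$ function $v$ *admissible* if $\|v\|_\infty+\|v\|_{H^1}$ is moderate and $v=0$ on $\{|E|<\delta/2\}$. We claim that, for such $v$,

$$\int v\operatorname{Im}(\bar UE)\quad\text{and}\quad\int v\operatorname{Re}(\bar U\partial_lE),\ \ 1\le l\le d,\quad\text{are negligible.} \tag{11}$$

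We may assume $|v|\le1$. Each integral has the form $\int v\operatorname{Re}(\bar UH)$, with $H=-iE$ or $H=\partial_lE$. In either case, (5) gives

$$\big\langle(\operatorname{Re}\bar z\,(k*H)(w))^2\big\rangle\le D. \tag{12}$$

Fix a nonnegative Schwartz function $\varphi$ of integral one, with Fourier transform supported in the unit ball. Let

$$Y=\Lambda^{1-\kappa},\qquad \varphi_Y(\xi)=Y^d\varphi(Y\xi),\qquad \chi=\varphi_Y*(v1_{X^c}).$$

Then $|\chi|\le1$, and Lemma A.2 applies to $\chi$.

Suppose that $|F(w)|<\delta/4$. Every $\xi\notin X$ with $|\xi-w|\le\ell$ has $|E(\xi)|<\delta/2$, and hence $v(\xi)=0$. It follows that $|\chi(w)|\le\int_{|y|>\ell}\varphi_Y\le C/(Y\ell)=C\Lambda^{-\kappa}$. Consequently, for every $w$,

$$|\chi(w)|\le4|F(w)|/\delta+C\Lambda^{-\kappa}.$$

By (5), $\langle\chi(w)^2\rangle^{1/2}\le4\sqrt D/(\alpha\delta)+C\Lambda^{-\kappa}$, which is negligible. Lemma A.2, Cauchy–Schwarz and (12) now show that $\int\chi\operatorname{Re}(\bar UH)$ is negligible.

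It remains to replace $\chi$ by $v$. The norm $\|\chi-v\|\le|X|^{1/2}+CY^{-1}\|\nabla v\|$ is negligible. Hölder's inequality, the bound $|\chi-v|\le2$ and the embedding $H^1\subset L^{2+2/d}$ give

$$\int|\chi-v||U||H|\le\|\chi-v\|_{L^{2d+2}}\|U\|_{L^{2+2/d}}\|H\|\le C\|\chi-v\|^{1/(d+1)}\|U\|_{H^1}\|H\|.$$

This is negligible, which proves (11).

**Step 2: a cutoff of the error has small weak gradient.** Fix a smooth $\Psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. Let

$$Z=\Psi(|E|^2/\delta^2).$$

This function is even, and $\|\nabla Z\|$ is moderate. We claim that, for real $\phi\in C_c^1(\Omega)$ of moderate $C^1$ norm,

$$\int\phi\,\partial_lZ\quad\text{is negligible.} \tag{13}$$

Put $\lambda=2\delta^{-2}\phi\,\Psi'(|E|^2/\delta^2)$. On the support of $\lambda$ we have $\delta/2\le|E|\le\delta$ and $|g|>\tau/2$. Hence $\tau/4\le|U|\le C$ there, by (4).

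Define real functions $v_1,v_2$ by $v_1+iv_2=\lambda E/U$, extended by zero. The functions $v_1$ and $\lambda v_2$ have moderate suprema and are supported in $\Omega$. Their gradients are bounded by a moderate multiple of $1+|\nabla E|+|\nabla U|$. Since $|\Omega|$ is moderate, both are admissible.

The identity $\bar E\,\partial_lE=\overline{(E/U)}\,\bar U\partial_lE$ gives

$$\phi\,\partial_lZ=\lambda\operatorname{Re}(\bar E\partial_lE)=v_1\operatorname{Re}(\bar U\partial_lE)+v_2\operatorname{Im}(\bar U\partial_lE).$$

The integral of the first term is negligible by (11). The integral of the second is at most $\|v_2U\|\,\|\nabla E\|$ in absolute value. Since $v_2|U|^2=\lambda\operatorname{Im}(\bar UE)$,

$$\|v_2U\|^2=\int\lambda v_2\operatorname{Im}(\bar UE),$$

which is also negligible by (11). This proves (13).

**Step 3: connectivity.** Let $Z_r$ be the convolution of $Z$ with a standard mollifier of radius $r$. Since $\|Z-Z_r\|\le r\|\nabla Z\|$, we can choose $r\le\varrho$, with $1/r$ moderate, such that

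$$\|Z-Z_r\|^2\le\tau^{K_0+1}. \tag{14}$$

Apply (13) to the translates of the mollifier. It shows that $|\nabla Z_r|$ is negligible, uniformly on $S_3$.

Take a maximal $\varrho$-separated subset of $S$. It has at most $C|\Omega|\varrho^{-d}$ points, a moderate number. The open balls of radius $\varrho$ around these points cover $S$. As $S$ is connected, so is the graph joining points at distance less than $2\varrho$. Every point of $S_2$ is at distance less than $3\varrho$ from a vertex.

Any two points of $S_2$ are therefore joined inside $S_3$ by a polygonal path of moderate length. For $K$ large, we conclude that

$$\sup_{S_2}Z_r-\inf_{S_2}Z_r\le\tfrac14. \tag{15}$$

**Step 4: a set where the error is small.** By (10), the fraction of frequencies that have moved by at least $\varrho$ is at most $C\tau$. By (5), the fraction with $|F(w_j)|\ge\delta/4$ is at most $16D/(\alpha\delta)^2$, which is negligible. Hence at least $m/4$ frequencies lie in $S_1^\pm$ and satisfy $|F(w_j)|<\delta/4$.

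Let $A\subset S_2^\pm$ be the union of the cells containing them. The time is not concentrated, so $|A|\ge\tau^{K_0}$. On $A\setminus X$ we have $|E|<\delta/2$, and so $Z=0$. Since $|X|$ is negligible and $Z$ is even, $Z$ vanishes on a subset of $S_2$ of volume at least $\tau^{K_0}/4$.

By (14), some point of this subset has $Z_r\le2\sqrt\tau\le1/4$. By (15), $Z_r\le1/2$ throughout $S_2$. At every point of $S$ where $|E|\ge\delta$, we therefore have $Z-Z_r\ge1/2$. By (14) again, these points have volume at most $4\tau^{K_0+1}\le\tau^2$. ∎

### B.3 Conclusion of the proof

Let $\mathcal T=\int_{\mathbb R^d\setminus S^\pm}|g|^2$, and note that $\int_{S^\pm}|g|\le\|g\|^2/\tau$. At a good time, Proposition B.1 and symmetry give

$$\int_{S^\pm}|g||E|\le\delta\|g\|^2/\tau+\|g\|_\infty(2\tau^2)^{1/2}\|E\|\le C\tau.$$

Together with (4), this yields $\operatorname{Re}\int\bar GE\le C\tau+\frac12\mathcal T+\frac12\|E\|^2$. By (6), $\|E\|^2=\operatorname{Re}\int\bar GE-\frac12\dot M$. Hence, at every good time,

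$$\mathcal R+\tfrac12\dot M\le\tfrac12\mathcal T+C\tau.$$

At the other times the left side is at most $C$, by (6) and (10). Averaging over $[0,T]$ and using that the risk is nonincreasing, we obtain

$$\mathcal R(T)\le\frac12\mathcal T+C\tau+\frac{M(0)}{2T}\le\frac12\mathcal T+C\tau.$$

The bound persists for $s\ge T$, that is, for $t\ge\tau^3\alpha^2$. ∎

## Appendix C. Polynomial rates and the kernel lower bound

*Proof of Corollary 3.2.* It suffices to find $\gamma>0$ with the following property: for all small $\tau$, some component $S$ of $\{|g|>\tau\}$ satisfies

$$\int_{S^\pm}\rho\ge\tfrac12,\qquad \int_{\mathbb R^d\setminus S^\pm}|g|^2\le\tau^\gamma. \tag{16}$$

Theorem 3.1 then applies with $\tau$ a power of $\varepsilon$. We may assume $\nu\le1/4$. In this proof, constants also depend on $f_0$.

(a) The set $\{|g|>\tau\}$ contains the centered open ball of radius $W=(c/\tau)^{1/N}-1$. Outside it, $|g|^2$ has integral at most $CW^{-2\nu}$, and $\rho$ has integral at most $BW^{-2}$. This gives (16).

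(b) Restrict $y=(y_1,y_2)$ to a bounded square, on which constants may depend. The Fourier transform of the target is

$$g_y(\xi)=\hat f_0(\xi)+\hat h(\xi)(y_1+2\pi i\xi_1y_2),\qquad \hat h(\xi)=c_d(1+4\pi^2|\xi|^2)^{-(d+1)/2}.$$

These targets satisfy (i) uniformly in $y$, and $\int_{|\xi|>W}|g_y|^2\le CW^{-2\nu}$.

Let $W=\tau^{-1/(6d+6)}$ and $V=\{|\xi|\le W,\ \xi_1\ge W^{-d}\}$. This set is convex and contains the first basis vector $e_1$. For $\xi\in V$, the affine map $y\mapsto g_y(\xi)\in\mathbb C$ has Jacobian $2\pi\xi_1\hat h(\xi)^2\ge cW^{-3d-2}$. Hence

$$|\{y:|g_y(\xi)|\le2\tau\}|\le C\tau^2W^{3d+2}.$$

Apply this bound at $CW/\tau$ equally spaced points of the segment $[e_1,\xi]$, and use the uniform Lipschitz bound on $g_y$. Outside a set of $y$ of measure $C\tau W^{3d+3}=CW^{-3d-3}$, we have $|g_y|>\tau$ on the whole segment.

Let $S_{y,\tau}$ be the component of $\{|g_y|>\tau\}$ containing $e_1$, or the empty set if there is none. Let $N_{y,\tau}=\{|\xi|\le W\}\setminus S_{y,\tau}^\pm$. The part of the ball outside $V^\pm$ has volume at most $C/W$. By Fubini,

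$$\int|N_{y,\tau}|\,dy\le CW^dW^{-3d-3}+C/W\le C/W.$$

Apply Markov's inequality and Borel–Cantelli along $\tau=2^{-i}$. For almost every $y$ and all large $i$, we get $|N_{y,\tau}|\le W^{-1/2}$. Outside $S^\pm_{y,\tau}$, the integral of $|g_y|^2$ is then at most $C(W^{-1/2}+W^{-2\nu})$, and that of $\rho$ tends to zero. Since $S_{y,\tau}$ increases as $\tau$ decreases, (16) holds for all small $\tau$. ∎

*Proof of Proposition 3.3.* Both models are gradient flows, so the first inequality in (6) gives $|\Theta(t)-\Theta(0)|^2/m\le Ct/\alpha^2$. In both, the output has the form

$$\frac1m\sum_j\operatorname{Re}\big[(p_j+q_j\cdot x)e^{2\pi iw_j(0)\cdot x}\big].$$

For frozen frequencies, $p_j=z_j(t)$ and $q_j=0$. For the linearized network,

$$p_j=\alpha e^{i\beta_j(0)}c_j(t)+iz_j(0)\big(\beta_j(t)-\beta_j(0)\big),\qquad q_j=2\pi iz_j(0)\big(w_j(t)-w_j(0)\big).$$

In either case, Cauchy–Schwarz gives $\frac1m\sum_j(|p_j|+|q_j|)\le C(\alpha+\sqrt t)$.

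Thus $U$ is a combination of translates of $k$ and $\nabla k$ centered in $\{|\xi|\le W\}$. Since $|k|+|\nabla k|\le C\Lambda^{d+1}e^{-\pi^2\Lambda|\xi|}$ and $W\ge1$,

$$\|U\|_{L^2(|\xi|>2W)}\le C(\alpha+\sqrt t)\|k\|_{H^1(|\xi|>W)}\le C(\alpha+\sqrt t)e^{-\Lambda W}.$$

The claim follows from $\sqrt{2\mathcal R}=\|G-U\|$ and (4). ∎

## Appendix D. Proof of Theorem 4.1

Here $s=t$. Constants may depend on $\tilde f$, $\rho$ and $\sigma$, but not on $\Lambda$, $m$ or the time horizon $2^N$. "With high probability" and $o(1)$ refer to $\Lambda\to\infty$ with $N$ fixed, uniformly in $m\ge\Lambda^{d+3}$. We use only the first term of (5), so the biases play no role.

Choose a ball $O$ with $3q:=\int_O\rho>0$, such that $|g|\ge2\eta>0$ on the concentric ball $3O$. With high probability,

$$\|U(0)\|\le1/\Lambda,\qquad |\Theta(0)|^2\le Cm,\qquad \#\{j:w_j(0)\in O\}\ge2qm.$$

On this event, $\mathcal R(0)=\frac12\|g\|^2+O(1/\Lambda)$, and $|\Theta(s)|^2\le C(1+s)m$ by (6). Apply Lemma A.1(i) with $T=2^i$ and $P=C2^i$. With high probability,

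$$\int_0^{2^i}\|\nabla E\|^2\le C2^i,\qquad 0\le i\le N. \tag{17}$$

**Step 1: an initial decrease.** We show that there is a constant $\delta>0$ such that $\mathcal R(1)\le\mathcal R(0)-\delta$ with high probability.

Apply Lemma A.1(ii) with $T=1$ and the cells that meet $2O$. With high probability, the concentrated times in $[0,1]$ have measure at most $1/4$. The volume threshold $v_0=Q^{-1/q}$ is a positive constant.

Suppose that $\mathcal R(0)-\mathcal R(1)<\delta$. By (17), some time $s\le1$ is not concentrated and satisfies $D\le4\delta$ and $\|\nabla E\|\le C$. For $\delta$ small, (5) and (6) show that at least $qm$ frequencies lie in $2O$ and satisfy $|F(w_j)|\le\eta/2$.

Their cells lie in $3O$ and have total volume at least $v_0$. By Lemma A.3, $|E|\le\eta$ on these cells, apart from a set of volume $o(1)$. By (4),

$$\|U(s)\|^2\ge v_0\eta^2-o(1).$$

On the other hand, $\mathcal R(s)\le\mathcal R(0)$ gives $\|U\|^2\le2\operatorname{Re}\int\bar UG+o(1)$. We have $\int\bar UG=\langle\bar z\,(k*G)(w)\rangle$, and $k*G$ is uniformly bounded and Lipschitz. This average is $o(1)$ at time zero, and by (6) it changes by at most $C\sqrt\delta$.

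Hence $v_0\eta^2\le C\sqrt\delta+o(1)$. This is impossible for a sufficiently small constant $\delta$.

**Step 2: an almost stationary time.** For $1\le i\le N$, let $\Delta_i=\int_{2^{i-1}}^{2^i}D$, so that $\sum_i\Delta_i\le C$. By (17), there is $s_i\in[2^{i-1},2^i]$ with $D(s_i)\le C2^{-i}\Delta_i$ and $\|\nabla E(s_i)\|\le C$.

Applying (6) on each dyadic interval gives $\sqrt{M(s_i)}\le C+\sum_{j\le i}2^{j/2}\sqrt{\Delta_j}$. Therefore

$$\sum_{i=1}^N\sqrt{M(s_i)D(s_i)}\le C\sum_i2^{-i/2}\sqrt{\Delta_i}+C\sum_{j\le i}2^{(j-i)/2}\sqrt{\Delta_i\Delta_j}\le C.$$

So there is a time in $[1,2^N]$ at which

$$\|E\|_{H^1}\le C,\qquad \langle|z||F(w)|\rangle\le\sqrt{MD}\le C/N. \tag{18}$$

**Step 3: compactness.** Suppose that the theorem fails for some $\varepsilon$. For each $N$ we can then choose $\Lambda_N\ge N$, a width and an initialization for which Steps 1 and 2 hold and $\mathcal R(2^N)>\varepsilon$. Let $U_N,E_N,G_N$ be the functions at the time given by (18). By monotonicity of the risk,

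$$2\varepsilon\le\|E_N\|^2\le\|g\|^2-2\delta+C/N. \tag{19}$$

Along a subsequence, $E_N\to E_\infty$ weakly in $H^1$ and strongly in $L^2_{\rm loc}$. Likewise, $U_N\to g-E_\infty$ in $L^2_{\rm loc}$.

Let $\chi$ be a real Schwartz function with compactly supported Fourier transform. Lemma A.2 and (18) give $\int\chi\bar U_NE_N\to0$. Since $\chi$ vanishes at infinity and $\bar U_NE_N$ is bounded in $L^1$, we obtain $\int\chi\,\overline{(g-E_\infty)}\,E_\infty=0$. Such $\chi$ are dense in $C_0(\mathbb R^d;\mathbb R)$, so

$$\overline{(g-E_\infty)}\,E_\infty=0\quad\text{almost everywhere.}$$

Thus $E_\infty/g\in H^1_{\rm loc}(S)$ takes only the values $0$ and $1$. Its gradient vanishes almost everywhere, so it is constant on the connected set $S$. By symmetry, it equals the same constant on $-S$.

Finally, $\int\bar U_NE_N\to0$ by (6) and (18). Hence

$$\|E_N\|^2=\int\bar G_NE_N-\int\bar U_NE_N\ \longrightarrow\ \int\bar gE_\infty\in\{0,\|g\|^2\}.$$

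Both values contradict (19). ∎
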